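# Estimating the State of an Unstable Distributed Linear System with Small Drifting Parameters: Optimal Rates and Pole–Zero Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents is to estimate, in open loop, the state of the system $\dot x=(A+\sum_{j=1}^r\delta_j(t)b_jh_j)x$, $y_i=C_ix+v_i$. The parameters $\delta_j$ are unknown and time-varying, and are small together with their first $k\ge0$ derivatives. The $b_j$ are linearly independent, and the parameter channels satisfy controllability and observability assumptions. The agents communicate at discrete times over an arbitrarily changing, strongly connected graph. A formula is given for the least worst-case exponential growth rate of each agent's error, over all estimators, in the limit of small drift. It covers noise-free measurements and, when $A$ is exponentially unstable, bounded noise. The formula is always an upper bound. It is exact for every such system with one parameter and for generic systems with several.

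When $A$ is unstable, an unstable zero of the parameter channel defeats every linear estimator. Without noise, however, it obstructs nonlinear estimation only if it resonates with an unstable eigenvalue. For a jointly observable system with one parameter and spectra whose real parts are separated, resonance means that the eigenvalue is real or that the zero's frequency is a positive integer multiple of the eigenvalue's. When there is no noise and each agent's channel is left invertible, a hybrid observer using exact differentiation and messages of fixed length comes arbitrarily close to the optimal rate.

## 1 Introduction

Wang, Liu and Morse [1] construct a hybrid observer with which $m$ agents can estimate the state of a jointly observable linear system at any prescribed exponential rate, even though their neighbor graph changes. They also raise an objection which applies to the whole subject. If $A$ is not a stability matrix, a small modeling error makes the error of an ordinary observer grow with the state. If $A$ is a stability matrix, the estimate $0$ already converges. They conclude that open-loop estimation of an unstable system is not a sensible problem for any estimator, centralized or distributed, with the possible exception of persistently excited adaptive observers [1, §4]. Their argument is a calculation for one linear observer.

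This paper determines how far the objection holds when all estimators are admitted and the modeling error drifts with time, so that it cannot be identified once and for all. For unstructured drift the objection is confirmed. For drift in individual parameters it can fail, and it can fail even for nonminimum phase systems whose parameters vary arbitrarily fast.

The reason is that an unknown parameter has no effect at an instant when the signal it multiplies is zero. An oscillating plant forces such instants to recur. An estimation error can stay hidden only if it is synchronized with them.

**Notation:** The sets $\{1,\dots,m\}$ and $\{1,\dots,r\}$ are written $\mathbf m$ and $\mathbf r$. The two-norm is $\|\cdot\|$, and the $j$th entry of a vector $u$ is $u_j$ or $[u]_j$. A maximum over the empty set is $-\infty$. Positive constants, not always the same, are denoted by $c$.

### 1.1 The Problem

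The process and the signals sensed by the agents are

$$\dot x=\Big(A+\sum_{j\in\mathbf r}\delta_j(t)\,b_jh_j\Big)x,\qquad y_i=C_ix+v_i,\quad i\in\mathbf m, \tag{1}$$

where $x\in\mathbb R^n$, the $b_j$ are columns and the $h_j$ are rows. Put $B=[b_1\ \cdots\ b_r]$ and $C=\text{column}\{C_1,\dots,C_m\}$. It is assumed throughout that $B$ has rank $r$, that $(A,B)$ is controllable, and that each $(h_j,A)$ is observable. The largest real part of an eigenvalue of $A$ is denoted by $a$. The noises satisfy $\|v_i(t)\|\le\sigma$. Whenever $\sigma>0$, it is assumed that $a>0$.

Fix an integer $k\ge0$. The *size* of a drift $\delta$ is the largest of the $L^\infty$ norms of the derivatives $\delta_j^{(l)}$, $0\le l\le k$. Thus $k=0$ allows all bounded measurable drifts. A solution of (1) is *admissible* if $\|x(0)\|\le1$ and its drift has size at most $\epsilon$.

The agents broadcast at times $\tau_0=0,\tau_1,\tau_2,\dots$, where

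$$\tau_{l+1}-\tau_l=\Delta e^{-\beta\tau_l},\qquad \Delta>0,\quad \beta\ge0 .$$

A constant communication rate, as in [1], corresponds to $\beta=0$. Each agent receives the broadcasts of its current neighbors. The neighbor graph $\mathbb N(t)$ has self-arcs and is strongly connected for all $t$, and is otherwise arbitrary.

An *estimator* is any rule by which each agent $i$ forms its messages and its estimate $x_i(t)$ from what it has sensed and received so far. The rule may depend on all of the data above except $x(0)$, the drift, the noises and the graph. The case $m=1$ is centralized estimation.

Let $E_i(t)$ be the supremum of $\|x_i(t)-x(t)\|$ over admissible solutions, noises and graphs. The problem is to find

$$\gamma_i=\lim_{\epsilon\downarrow0}\ \inf_{\text{estimators}}\ \limsup_{t\to\infty}\frac1t\ln E_i(t).$$

The infimum is nondecreasing in $\epsilon$. Hence $\gamma_i<0$ exactly when agent $i$ can be given uniform exponential convergence for some $\epsilon>0$. If $\gamma_i=a$, no estimator improves on the rate of the estimate $0$.

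### 1.2 Background

Distributed observers for changing graphs are developed in [1,2] and, more recently, in [3,4]. These designs assume an exact model. The sensitivity of linear observers to parameter errors was studied by Bhattacharyya [5]. Constant unknown parameters can be handled under excitation hypotheses [6], or when they range over a finite set [7].

The usual way to obtain exact estimates in the presence of time-varying parameters is to regard the signals $\delta_jh_jx$ as unknown inputs. Hautus [8] showed that unknown-input estimation requires stable invariant zeros, and that linear observers require a relative degree condition as well. Differentiators remove the second requirement [9], and distributed unknown-input observers are given in [10]. The first requirement cannot be removed if the inputs are arbitrary. The inputs in (1) are not arbitrary, however, and this is what is exploited here.

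Several known tools are used: Morse's canonical form [11], the equation solver of Mou, Liu and Morse [12], and the principle that any estimate consistent with the data is nearly minimax [13]. The balance between smoothness and noise is of the Landau–Kolmogorov type familiar from robust differentiation [14]. That zero crossings carry information is an old theme in signal theory [15]. The resonance criterion, the formula for $\gamma_i$ and the observer's correction step appear to be new.

### 1.3 Organization

The formula for $\gamma_i$ is stated in §2, together with a lower bound for linear estimators. The hybrid observer is described in §3. The upper bounds are proved in §4 and the lower bounds in §5. Examples are given in §6.

## 2 Optimal Rates

By a *trajectory* is meant a solution $\xi$ of $\dot\xi=A\xi+Bu$. Its input $u$ is determined by $\xi$. Every solution of (1) is a trajectory, with input $d=\text{column}\{\delta_jh_jx\}$. A trajectory is a *free motion* if $u\equiv0$ and a *hidden motion* if $C\xi\equiv0$.

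Let $G(s)=C(sI-A)^{-1}B$. If $G$ has rank $r$, that is, if it is left invertible, let $\rho$ be the largest order of its zeros at infinity. Otherwise put $\rho=\infty$. For $r=1$, $\rho$ is the relative degree. Define $\rho_i$ in the same way with $C_i$ in place of $C$.

Suppose $\rho<\infty$. By [11] there are matrices $F$ and $K$, and bases, in which $(C,A+BF+KC,B)$ is a direct sum of three systems. The first has neither inputs nor outputs. The second is observable and has no inputs. The third consists of $r$ chains of integrators, the longest of length $\rho$. Consequently the three corresponding components of any trajectory satisfy, with $y=C\xi$,

$$\dot\xi_{\rm I}=Z\xi_{\rm I}+K_{\rm I}y,\qquad \|\xi_{\rm II}(t)\|\le c\sup_{[t-1,t]}\|y\|, \tag{2}$$

$$\xi_{\rm III}=N(\tfrac{d}{dt})y,\qquad u=F\xi+M(\tfrac{d}{dt})y. \tag{3}$$

Here $N$ and $M$ are polynomial matrices of degrees at most $\rho-1$ and $\rho$, and derivatives are taken in the sense of distributions. By observability, $\xi_{\rm II}$ is also a polynomial in $d/dt$ applied to $y$.

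The hidden motions are therefore the functions $e^{(A+BF)t}\xi_0$ with $\xi_0$ in $\mathcal V=\{\xi:\xi_{\rm II}=0,\ \xi_{\rm III}=0\}$, and their inputs are $F\xi$. The eigenvalues of $Z$ are the *zeros*. Let $\zeta$ be the largest real part of a zero.

A nonzero free or hidden motion is *pure with exponent $\alpha$* if it equals $e^{\alpha t}$ times a finite sum of sinusoids, possibly including a constant. The coefficients of such a sum are independent eigenvectors. Hence the norm of the motion lies between two positive multiples of $e^{\alpha t}$.

A free motion $x$ is said to *mask* a hidden motion $\xi$ on an open interval if, for each $j\in\mathbf r$,

$$[F\xi(t)]_j=0\quad\text{at every $t$ in the interval at which $h_jx$ changes sign.}$$

Define the *resonance abscissa*

$$\kappa=\max\ \min\{\alpha,\nu\}, \tag{4}$$

where the maximum is over all pairs $(\alpha,\nu)$ such that some pure free motion with exponent $\alpha$ masks, on all of $\mathbb R$, some pure hidden motion with exponent $\nu$. Clearly $\kappa\le\min\{a,\zeta\}$. If $\rho=\infty$, put $\zeta=\kappa=a$.

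Finally, let $g(\infty)=a$, and for finite $p$ let

$$g(p)=a\,\frac{p-1}{p+k}\quad\text{if }\sigma>0,\qquad g(p)=-\infty\quad\text{if }\sigma=0 .$$

**Theorem 1.** *For each $i\in\mathbf m$,*

$$\gamma_i\le\max\Big\{\min\{g(\rho_i),\,a-(k+1)\beta\},\ \ g(\rho),\ \ \min\{\zeta,\,g(\rho+1)\},\ \ \kappa\Big\}, \tag{5}$$

*and for each $\epsilon$ a single estimator serves for all $m$ bounds. Equality holds in (5) if both of the following are true.*

- **(H1)** *Either $r=1$, or distinct nonconjugate eigenvalues of $A$ have distinct real parts.*
- **(H2)** *Either $\sigma=0$, or $\rho=\infty$, or $G(s)=O(s^{-\rho})$ as $s\to\infty$.*

Both hypotheses hold automatically when $r=1$. They hold generically for every $r$, since generically either $CB$ has rank $r$ or there are fewer than $r$ outputs.

The first term in (5) accounts for what agent $i$ misses between broadcasts. The second is the cost of differentiating noisy outputs. The third is the cost of reading zero crossings through noise. The fourth comes from hidden motions which the crossings never expose.

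**Corollary 1.** *Suppose that $a\ge0$, $\sigma=0$ and (H1) holds. There are an $\epsilon>0$ and an estimator for which all of the $E_i(t)$ tend to zero exponentially fast if and only if $\rho<\infty$, $\kappa<0$, and for each $i$ either $\rho_i<\infty$ or $\beta>a/(k+1)$.*

This is immediate from Theorem 1. At a constant communication rate, then, the network can remove an agent's zeros but cannot make up for its lack of left invertibility.

The corollary does not require $\zeta<0$. Suppose, for instance, that $(C,A)$ is observable and $\rho<\infty$, and that in the closed right half plane all zeros are real while no eigenvalue of $A$ is. A pure hidden motion with $\nu\ge0$ then has an input entry which never vanishes. For a pure free motion with $\alpha\ge0$, each $e^{-\alpha t}h_jx$ is a nonzero sum of sinusoids with mean zero, and so changes sign. Thus $\kappa<0$, however unstable the zeros are. No linear estimator can take advantage of this.

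**Theorem 2.** *Suppose $\rho<\infty$. If, for each graph, $x_i(t)$ is an affine function of the measured signals on $[0,t]$, then for every $\epsilon>0$,*

$$\limsup_{t\to\infty}\frac1t\ln E_i(t)\ge\min\{a,\zeta\}.$$

### 2.1 A special case

When the real parts of the spectra are separated, $\kappa$ is determined by arithmetic.

**Proposition 1.** *Suppose that $(C,A)$ is observable and $\rho<\infty$. Suppose that distinct nonconjugate eigenvalues of $A$ have distinct real parts, and that the same is true of the zeros. Then $\kappa$ is the maximum of $\min\{\operatorname{Re}\lambda,\operatorname{Re}z\}$ over the eigenvalues $\lambda$ and zeros $z$ for which either*

1. *$\lambda$ is real, or*
2. *$\operatorname{Im}z=p\operatorname{Im}\lambda>0$ for an integer $p\ge1$, and there are eigenvectors $v$ of $A$ and $\xi_0$ of $(A+BF)|_{\mathcal V}$, belonging to $\lambda$ and $z$, such that $[F\xi_0]_j/(h_jv)^p$ is real for every $j$.*

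*For $r=1$ the condition on the eigenvectors is automatic.*

**Proof of Proposition 1:** The pure motions are $\operatorname{Re}(e^{\lambda t}v)$ and $\operatorname{Re}(e^{zt}\xi_0)$, with real eigenvectors in the case of real eigenvalues. Observability gives $h_jv\ne0$ and $F\xi_0\ne0$. If $\lambda$ is real, no $h_jx$ changes sign, so every hidden motion is masked.

Suppose $\omega=\operatorname{Im}\lambda>0$. Then $h_jx$ changes sign exactly when $e^{\mathrm i\omega t}h_jv$ is imaginary, and these times have spacing $\pi/\omega$. A nonzero entry of $F\xi$ can vanish at all of them only if $|\operatorname{Im}z|=p\omega$ for an integer $p\ge1$. Taking $\operatorname{Im}z>0$, it does so exactly when $[F\xi_0]_j/(h_jv)^p\in\mathrm i^{1-p}\mathbb R$. Rescaling $\xi_0$ by a complex number gives the stated condition. ∎

## 3 Hybrid Observer

The estimator used to prove (5) stores and forwards all data. This section describes a recursive observer with messages of fixed length. It is assumed here that $\sigma=0$, $\beta=0$ and every $\rho_i$ is finite. Each agent uses a local observer, a network iteration and a correction step. The event times are the multiples of a number $T$.

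**Local observer.** Let $\mathcal V_i$ and $F_i$ be the counterparts of $\mathcal V$ and $F$ for $(C_i,A,B)$, and put $A_i=A+BF_i$. Agent $i$ uses its own version of (2) and (3). It obtains components II and III of $x$ by exact differentiation of $y_i$, and it integrates the equation for component I from an arbitrary initial value. This defines $x_i$, and the second equation in (3) then defines an estimate $d_i$ of $d$. Between event times the error $e_i=x_i-x$ satisfies

$$e_i\in\mathcal V_i,\qquad \dot e_i=A_ie_i,\qquad d_i-d=F_ie_i. \tag{6}$$

These error dynamics may be unstable. Since a hidden motion is hidden from every agent, $\mathcal V\subset\mathcal V_i$ and $F_i=F$ on $\mathcal V$.

**Network iteration.** Fix $T_0>0$ such that $T_0|\operatorname{Im}\lambda|<\pi$ for every eigenvalue $\lambda$ of every $A_i$, and take $T>2nT_0$. Let

$$S_i=\text{column}\{I,e^{A_iT_0},\dots,e^{A_i(2n-1)T_0}\},$$

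and let $P_i$ be the orthogonal projection on $S_i\mathcal V_i$. On the event interval $[t_0,t_0+T)$, agent $i$ stacks the samples $x_i(t_0+lT_0)$, $0\le l<2n$, into a vector $z_i(0)$. It then performs $q$ rounds of the iteration of [1,12],

$$z_i(l)=z_i(0)+P_i\big(\bar z_i(l-1)-z_i(0)\big), \tag{7}$$

where $\bar z_i$ is the average of its current neighbors' vectors. The period $\Delta$ is taken small enough for these rounds to fit into the interval. Each message has $2n^2$ entries.

Let $\hat v\in\mathcal V_i$ be the first block of $z_i(q)-z_i(0)$. Agent $i$ revises its record of the interval to

$$\check x_i(t)=x_i(t)+e^{A_i(t-t_0)}\hat v,\qquad \check d_i(t)=d_i(t)+F_ie^{A_i(t-t_0)}\hat v .$$

**Correction step.** No exchange of outputs can reveal an error in $\mathcal V$. Such an error is found by enforcing the inequalities $|d_j|\le\epsilon|h_jx|$, which are most restrictive near zero crossings. Agent $i$ solves the convex program

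$$\begin{aligned}&\text{minimize}\quad \|v\|+\epsilon^{-1/2}b\quad\text{over } v\in\mathcal V,\ b\ge0,\\ &\text{subject to}\quad \big|[\check d_i(t)-F_ie^{A_i(t-t_0)}v]_j\big|\le\epsilon|h_j\check x_i(t)|+b\end{aligned} \tag{8}$$

for all $j\in\mathbf r$ and almost all $t$ in the interval. Using any minimizer $v$, it restarts its local observer at time $t_0+T$ from the final value of $\check x_i$ minus $e^{A_iT}v$.

**Theorem 3.** *Suppose that $\sigma=0$ and every $\rho_i$ is finite. For each $\mu>\kappa$ there are $T$, $q$, $\epsilon>0$ and $c$ such that the hybrid observer satisfies*

$$\|e_i(t)\|\le c\,e^{\mu t}\Big(\|x(0)\|+\max_{l\in\mathbf m}\|e_l(0)\|\Big),\qquad t\ge0,\quad i\in\mathbf m .$$

*This holds for all initial states, all measurable drifts with $|\delta_j(t)|\le\epsilon$, and all strongly connected $\mathbb N(t)$.*

In particular, if there is no resonance at all, any convergence rate can be prescribed. No excitation hypothesis is needed.

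## 4 Analysis

In this section constants do not depend on $\epsilon$, provided $\epsilon$ is small. Fix $a'>a$ and put $R(t)=e^{a't}$. By Gronwall's inequality and Leibniz's rule, for small $\epsilon$ every admissible solution satisfies

$$\|x^{(l)}(t)\|\le cR(t),\qquad 0\le l\le k+1. \tag{9}$$

Choose a smooth function $\phi$, supported in $(-1,-\frac12)$, such that $\int\phi(s)f(s)\,ds=f(0)$ for all polynomials $f$ of degree at most $k$. Given a time $t$ and a width $\theta$, write $\langle f\rangle=\int\phi(s)f(t+\theta s)\,ds$. Taylor's theorem and integration by parts give

$$\langle f\rangle=f(t)+O\big(\theta^{k+1}\sup\|f^{(k+1)}\|\big),\qquad \langle f^{(l)}\rangle=O\big(\theta^{-l}\sup\|f\|\big), \tag{10}$$

where the suprema are over $[t-\theta,t]$.

The first lemma describes what the outputs reveal at an arbitrary time, and what more they reveal at a zero crossing.

**Lemma 1.** *Suppose $\rho<\infty$. Let $x$ and $\tilde x$ be admissible, put $\xi=x-\tilde x$, and suppose that $\|C_l\xi\|\le2\sigma$ on $[t-1,t]$ for all $l\in\mathbf m$, where $t\ge1$. For each $\mu$ the following hold when $\epsilon$ is small.*

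1. *If $\mu>g(\rho)$, then $\sigma+\|\xi_{\rm II}(t)\|+\|\xi_{\rm III}(t)\|\le ce^{\mu t}$.*
2. *If $\mu>g(\rho+1)$ and $h_jx(t)=0$, then $|[F\xi(t)]_j|\le ce^{\mu t}+c\,\epsilon\sup_{[t-1,t]}\|\xi\|$.*

**Proof of Lemma 1:** If $\sigma>0$ then $\mu>0$, so the bounds on $\sigma$ and $\xi_{\rm II}$ follow from (2). By (3), (9) and (10), for $\theta\le1$,

$$\xi_{\rm III}(t)=O(\sigma\theta^{1-\rho}+R\theta^{k+1}).$$

If $\sigma=0$, let $\theta\to0$. Otherwise take $\theta=R^{-1/(\rho+k)}$, with $a'$ close to $a$. This proves the first assertion.

The $j$th input of $\xi$ is

$$u_j=(\delta_j-\tilde\delta_j)h_jx+\tilde\delta_jh_j\xi .$$

Suppose $h_jx(t)=0$. At time $t+s$, the factor $\delta_j-\tilde\delta_j$ is a polynomial in $s$ plus $O(|s|^k)$. The factor $h_jx$ is a polynomial without constant term plus $O(R|s|^{k+1})$. Their product is therefore a polynomial of degree at most $k$ without constant term, plus $O(R|s|^{k+1})$. Hence

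$$\langle u_j\rangle=O(R\theta^{k+1}+\epsilon\sup\|\xi\|).$$

By (3) and (10),

$$[F\xi(t)]_j=\langle u_j\rangle+O(\sigma\theta^{-\rho}+R\theta^{k+1}).$$

Now let $\theta\to0$ if $\sigma=0$, and otherwise take $\theta=R^{-1/(\rho+k+1)}$. ∎

Let $\mathcal X_\mu$ be the modal subspace of $A$ belonging to the eigenvalues with real part greater than $\mu$.

**Lemma 2.** *Suppose that no eigenvalue of $A$ has real part $\mu$. Consider a sequence of nonzero solutions $x$ of (1) and times $t$, along which the size $\epsilon$ of the drift tends to $0$ and $e^{-\mu t}\|x(t)\|/\|x(0)\|\to\infty$. Then a subsequence of $x(t+\cdot)/\|x(t)\|$ converges to a nonzero free motion in $\mathcal X_\mu$. The convergence is uniform on each interval $[-L,0]$ on which the terms are eventually defined.*

**Proof of Lemma 2:** Write $e^{-\mu t}x=x_++x_-$, with $x_+$ in $\mathcal X_\mu$ and $x_-$ in the complementary modal subspace. In suitable Euclidean norms there is a $c_1>0$ such that

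$$\pm\frac{d}{dt}\|x_\pm\|^2\ge c_1\|x_\pm\|^2-c\,\epsilon\big(\|x_+\|^2+\|x_-\|^2\big).$$

For small $\epsilon$ it follows that $\|x_-\|^2-\sqrt\epsilon\,\|x_+\|^2$ is nonincreasing. Thus

$$\|x_-(t)\|^2\le c\|x(0)\|^2+\sqrt\epsilon\,\|x_+(t)\|^2,$$

and every limit point of $x(t)/\|x(t)\|$ lies in $\mathcal X_\mu$. Convergence on bounded intervals follows from Gronwall's inequality. ∎

The next lemma is where $\kappa$ enters.

**Lemma 3.** *Suppose $\rho<\infty$ and $\mu>\kappa$. There is a constant $c_\mu$ such that, for every $L>0$,*

$$\|\xi(0)\|\le c_\mu e^{\mu L}\|\xi(-L)\|$$

*for each hidden motion $\xi$ which either has zero input or is masked on $(-L,0)$ by a nonzero free motion in $\mathcal X_\mu$.*

**Proof of Lemma 3:** A hidden motion with zero input lies in the unobservable space of $(C,A)$. A pure motion in that space masks itself. Hence all unobservable eigenvalues have real part at most $\kappa$, which settles the first case.

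Masking is preserved by locally uniform limits. Indeed, if the limit of $h_jx$ changes sign at a point, the approximating functions change sign at points converging to it.

Suppose that no constant works in the second case. Take a sequence of counterexamples for which the ratio of the two sides tends to infinity. For each, let $t^*$ maximize $e^{-\mu t}\|\xi(t)\|$ on $[-L,0]$. Then $t^*+L\to\infty$. Move $t^*$ to the origin, normalize $\xi$ and its masking motion $x$ there, and pass to a limit. The result is a nonzero hidden motion $\xi$, with $\|\xi(t)\|\le e^{\mu t}$ for $t\le0$, which is masked on $(-\infty,0)$ by a nonzero free motion $x$ in $\mathcal X_\mu$.

By the Jordan decomposition, as $t\to-\infty$,

$$x(t)=t^{p}e^{\alpha t}\big(X(t)+o(1)\big),\qquad \xi(t)=t^{p'}e^{\nu t}\big(\Xi(t)+o(1)\big),$$

where $e^{\alpha t}X$ is a pure free motion and $e^{\nu t}\Xi$ is a pure hidden motion. Here $\alpha>\mu$ and $\nu\ge\mu$.

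Since $(X,\Xi)$ is almost periodic, there are times $T_l\to\infty$ for which $(X,\Xi)(\cdot-T_l)\to(X,\Xi)$ uniformly. Suitable nonzero multiples of $x(\cdot-T_l)$ and $\xi(\cdot-T_l)$ therefore converge locally uniformly to the two pure motions. So the first masks the second on $\mathbb R$. This gives $\kappa\ge\mu$, a contradiction. ∎

**Lemma 4.** *Let $\mu>\max\{g(\rho),\min\{\zeta,g(\rho+1)\},\kappa\}$. There are $\epsilon>0$ and $c$ with the following property. If the difference $\xi$ of two admissible solutions satisfies $\|C_l\xi\|\le2\sigma$ on $[0,t]$ for all $l\in\mathbf m$, then $\|\xi(t)\|\le ce^{\mu t}$.*

**Proof of Lemma 4:** If $\rho=\infty$, then $\mu>a$ and (9) suffices. So let $\rho<\infty$. If $\mu>\zeta$, the claim follows from Lemma 1 and the first equation in (2). In the remaining case $\mu>g(\rho+1)$. After lowering $\mu$ slightly, it may be assumed that no eigenvalue of $A$ has real part $\mu$.

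Suppose the claim is false. Then there is a sequence of pairs $x,\tilde x$ and times $t$ with $\epsilon\to0$ and $e^{-\mu t}\|\xi(t)\|\to\infty$. Replace $t$ by a maximizer of $e^{-\mu s}\|\xi(s)\|$ on $[0,t]$. By (9), $t\to\infty$.

By the first part of Lemma 1 and (2), a subsequence of $\xi(t+\cdot)/\|\xi(t)\|$ converges locally uniformly on $(-\infty,0]$ to a hidden motion $\bar\xi$. It satisfies $\|\bar\xi(0)\|=1$ and $\|\bar\xi(s)\|\le e^{\mu s}$.

Label each pair so that $\|x(t)\|\ge\frac12\|\xi(t)\|$. Lemma 2 then yields a nonzero limiting free motion $\bar x$ in $\mathcal X_\mu$. If $h_j\bar x$ changes sign at $s_0<0$, then $h_jx(t+\cdot)$ has zeros converging to $s_0$. Apply the second part of Lemma 1 at these zeros and divide by $\|\xi(t)\|$. In the limit, $[F\bar\xi(s_0)]_j=0$.

Thus $\bar x$ masks $\bar\xi$ on $(-\infty,0)$. Pick $\mu'\in(\kappa,\mu)$. Since $\mathcal X_\mu\subset\mathcal X_{\mu'}$, Lemma 3 gives $1\le c_{\mu'}e^{(\mu'-\mu)L}$ for every $L$, which is impossible. ∎

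**Proof of the inequality in Theorem 1:** Let every agent forward all the data it has. Let $x_i(t)$ be the value at $t$ of any admissible solution consistent with agent $i$'s data and the noise bound.

By strong connectivity, each round passes a given item to at least one new agent, until all agents have it. So at time $t$, agent $i$ knows $y_i$ on $[0,t]$ and all outputs on $[0,t-D]$, where $D=ce^{-\beta t}$.

Let $\mu$ exceed the right side of (5), and let $\xi$ be the difference between the true solution and the chosen one. By (9), only large $t$ need be considered. Lemma 4 gives $\|\xi(s)\|\le ce^{\mu s}$ for $s\le t-D$.

If $\mu>a-(k+1)\beta$, use (10) with $\theta=2D$. The average $\langle\xi\rangle$ involves only times before $t-D$, so

$$\|\xi(t)\|\le ce^{\mu t}+cR(t)D^{k+1}\le ce^{\mu t}$$

when $a'$ is close to $a$.

Otherwise $g(\rho_i)<\mu\le a$, so $\rho_i$ is finite. Use the coordinates (2), (3) of channel $i$. Lemma 1, applied to that channel alone, bounds $\xi_{\rm II}(t)$ and $\xi_{\rm III}(t)$ by $ce^{\mu t}$. Integrating the equation for $\xi_{\rm I}$ over $[t-D,t]$ gives the same bound for $\xi_{\rm I}(t)$. ∎

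**Proof of Theorem 3:** It may be assumed that no eigenvalue of $A$ has real part $\mu$. Let $c_0=\max_i\|S_i\|$, which does not depend on $T$. Pick $\mu'\in(\kappa,\mu)$, and then pick $T>2nT_0$ so that

$$3c_0c_{\mu'}e^{\mu'T}<e^{\mu T}. \tag{11}$$

Constants $c$ may now depend on $T$. Consider one event interval, and put $E=\max_i\|e_i(t_0)\|$ and $E^+=\max_i\|e_i(t_0+T)\|$.

Let $\mathcal U=\bigcap_iS_i\mathcal V_i$. The first block $v$ of any vector in $\mathcal U$ lies in $\mathcal V$. To see this, note that $e^{A_it}v-e^{A_lt}v$ vanishes at $t=0,T_0,\dots,(2n-1)T_0$. By the choice of $T_0$, the matrix $\text{diagonal}\{A_i,A_l\}$ is a polynomial in its exponential at time $T_0$. By the Cayley–Hamilton theorem the difference therefore vanishes for all $t$. The common trajectory is annihilated by every $C_i$, so it is hidden.

Let $\pi_i(l)$ be $z_i(l)$ minus the stacked samples of $x$. By (6) and (7),

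$$\pi_i(0)=S_ie_i(t_0),\qquad \pi_i(l)=P_i\bar\pi_i(l-1).$$

Hence $\|\pi_i(q)\|\le c_0E$. On $\mathcal U^\perp$ the $P_i$ act as orthogonal projections whose images have zero intersection. For such projections this iteration tends to zero exponentially fast, uniformly over sequences of strongly connected graphs with self-arcs ([12]; see also [1, Lemma 5]).

Given $\epsilon$, choose $q$ so that the component of each $\pi_i(q)$ in $\mathcal U^\perp$ has norm at most $\epsilon E$. The revised error $\check e=\check x_i(t_0)-x(t_0)$ is the first block of $\pi_i(q)$. So $\|\check e\|\le c_0E$, and $\check e$ is within $\epsilon E$ of a vector $v^*\in\mathcal V$ with $\|v^*\|\le c_0E$.

Since $|d_j|\le\epsilon|h_jx|$, the pair $(v^*,c\epsilon E)$ is feasible for (8). For small $\epsilon$, a minimizer thus satisfies $\|v\|\le2c_0E$ and $b\le2c_0\sqrt\epsilon E$. The corrected error $\xi(t)=e^{A_i(t-t_0)}(\check e-v)$ ends at $e_i(t_0+T)$ and satisfies

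$$\|\xi(t_0)\|\le3c_0E,\qquad \operatorname{dist}(\xi(t_0),\mathcal V)\le\epsilon E,\qquad |[F_i\xi(t)]_j|\le2\epsilon|h_jx(t)|+c\sqrt\epsilon E. \tag{12}$$

By continuity, the last inequality holds at every point of the interval.

It is claimed that for some small $\epsilon$, on every event interval,

$$E^+\le\max\big\{e^{\mu T}E,\ \epsilon^{-1}e^{\mu(t_0+T)}\|x(0)\|\big\}. \tag{13}$$

If not, take counterexamples with $\epsilon\to0$ in which $E^+$ is attained by one fixed agent $i$, and translate the interval to $[-T,0]$. Since $E^+\le cE$, the number $E$ is positive. By (12), a subsequence of $\xi/E$ converges to a hidden motion $\bar\xi$ with $\|\bar\xi(-T)\|\le3c_0$ and $\|\bar\xi(0)\|\ge e^{\mu T}$.

If $\|x(t_0+T)\|\le E$ along a subsequence, then (12) shows that $\bar\xi$ has zero input. Otherwise $\|x(t_0+T)\|>E\ge E^+/c$ eventually, so Lemma 2 applies and gives a nonzero free motion $\bar x$ in $\mathcal X_\mu$. Evaluating (12) at the zeros of $h_jx$ shows that $\bar x$ masks $\bar\xi$ on $(-T,0)$. In both cases Lemma 3, applied with $\mu'$, contradicts (11).

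So (13) holds. Induction gives the required bound at event times, and (6) extends it to all times. ∎

## 5 Indistinguishable Solutions

If agent $i$ has the same data at time $t$ for two admissible solutions, then $E_i(t)$ is at least half the distance between them. Such pairs will now be constructed for each term of (5). The constructions work for any graph.

Here $\epsilon>0$ is fixed and constants may depend on it. It is enough to construct drifts of arbitrarily small size on $[0,t]$, since these extend to $[0,\infty)$ with a bounded increase in size. Reference solutions $\bar x$ are scaled so that $\|\bar x(0)\|\le\frac12$. The letter $\eta_0$ denotes a small constant independent of $t$.

Given $\ell>0$, any smooth trajectory has a *truncation at $t_0$*. This is a smooth trajectory which agrees with it for $|t-t_0|\le\ell$ and vanishes for $|t-t_0|\ge2\ell$. To obtain one, cut off the input smoothly and then use controllability to steer the state to zero on both sides. The derivatives of the truncation are bounded, uniformly in $t_0$, in terms of those of the original state and input near $t_0$.

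For a smooth solution $\bar x$ of (1) on $\mathbb R$, with drift $\bar\delta$, let $\mathcal Z_j$ be the zero set of $h_j\bar x$ and let $\mathcal Z=\bigcup_j\mathcal Z_j$. Call $\bar x$ *regular with exponent $\alpha$* if, for some $\ell>0$,

- **(R1)** $\bar x^{(l)}=O(e^{\alpha t})$ for $l\le k+1$, and $|h_j\bar x(t)|\ge c\,e^{\alpha t}\min\{1,\operatorname{dist}(t,\mathcal Z_j)\}$;
- **(R2)** distinct points of $\mathcal Z$ are more than $4\ell$ apart, and $\bar\delta=0$ within distance $\ell$ of $\mathcal Z$.

If $Av=\lambda v$ and $v\neq0$, then $h_jv\ne0$ for all $j$. Hence every nonzero *modal motion* $\operatorname{Re}(e^{\lambda t}v)$ is regular, with $\bar\delta=0$ and with $\mathcal Z$ empty or periodic. A general pure motion may have multiple or nearly coincident zeros. The next lemma removes them.

**Lemma 5.** *Suppose (H1) holds, and let $x^\circ$ be a pure free motion with exponent $\alpha$. There are regular solutions $\bar x$ with exponent $\alpha$, and with drift of arbitrarily small size, such that $h_jx^\circ$ changes sign at every point of $\mathcal Z_j$.*

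**Proof of Lemma 5:** Under the second alternative in (H1), $x^\circ$ is modal and one can take $\bar x=x^\circ$. So let $r=1$ and write $h=h_1$. If $n=1$, then $x^\circ$ is again modal, so let $n\ge2$. Replacing $A$ by $A-\alpha I$ reduces the problem to the case $\alpha=0$.

By observability, every unit interval contains a point at which $|hx^\circ|\ge c$. Thus $\mathbb R$ can be cut at such points into windows with lengths in $[1,3]$. Describe each window by its initial state $v$ and its length $L$. These pairs lie in a compact set $\mathcal K$ on which $f(t)=he^{At}v$ is nonzero at $0$ and at $L$. By compactness, it suffices to carry out the modification with uniform constants in a neighborhood of each point of $\mathcal K$, leaving the motion unchanged near the ends of the window.

Fix $(v,L)\in\mathcal K$. Choose vectors $v^{\rm e},v^{\rm o}$ with $hv^{\rm e}=1$, $hv^{\rm o}=0$ and $hAv^{\rm o}=1$. The function $f$ has finitely many zeros $s$ in $(0,L)$. Take $\ell'$ so small that:

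- the intervals $[s-3\ell',s+3\ell']$ are disjoint and lie in $(0,L)$;
- $he^{At}v^{\rm e}\ge\frac12$ and $hAe^{At}v^{\rm o}\ge\frac12$ for $|t|\le2\ell'$;
- on $I_s=[s-\ell',s+\ell']$, for a suitable sign, $\pm f\ge0$ if $s$ has even multiplicity, and $\pm\dot f\ge0$ if it has odd multiplicity.

Let $\eta>0$ be small. Consider pairs so near $(v,L)$ that their function $\tilde f$ is within $\eta/4$ of $f$ in $C^1[0,3]$, and changes sign at some point $s^*$ within $\ell'/2$ of each odd zero $s$. At each even zero $s$, add to the motion the truncation at $s$ of $\pm\eta e^{A(t-s)}v^{\rm e}$. At each odd zero $s$, add the truncation at $s$ of $\pm\eta e^{A(t-s^*)}v^{\rm o}$. Both truncations use the width $\ell'$. Call the result $\bar x$.

In the even case, $|h\bar x|\ge\eta/4$ on $I_s$. In the odd case, $h\bar x$ vanishes at $s^*$ and its derivative has magnitude at least $\eta/4$ on $I_s$. Outside the intervals $I_s$, $|h\bar x|$ has a positive lower bound independent of $\eta$. The input of $\bar x$ vanishes on each $I_s$ and is $O(\eta)$ together with its derivatives. Dividing it by $h\bar x$ gives a drift of size $O(\eta)$. Fix $\eta$ small enough. A finite cover of $\mathcal K$ now yields (R1) and (R2). ∎

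**Proof of equality in Theorem 1:**

*The first two terms.* Let $(C_*,\rho_*)$ be either $(C,\rho)$ or $(C_i,\rho_i)$, and suppose $g(\rho_*)>-\infty$. There is a vector $w(s)=w_0+w_1s^{-1}+\dots+w_ps^{-p}$, with $w_0\ne0$ and $p\ge1$, such that $C_*(sI-A)^{-1}Bw(s)$ is $O(s^{-\rho_*})$, or is zero if $\rho_*=\infty$. In the first case this follows from the Smith–McMillan form at infinity. In the second, divide a polynomial null vector by a power of $s$.

Let $\psi$ be smooth and vanish on $(-\infty,-1]$, with $\psi^{(p-1)}(0)=1$. For small $\theta$, let $\xi$ be the response from rest to the input

$$u(s)=\sum_{l=0}^pw_l\,\theta^l\,\psi^{(p-l)}\Big(\frac{s-t}{\theta}\Big).$$

This input is the result of passing $\psi^{(p)}((s-t)/\theta)$ through the transfer function $w$. Thus $\xi$ vanishes before $t-\theta$, and $\xi(t)=\theta Bw_0+O(\theta^2)$. Up to time $t$, the $l$th derivatives of $\xi$ and $u$ are $O(\theta^{-l})$. Moreover $C_*\xi=O(\theta^{\rho_*})$, and $C_*\xi=0$ if $\rho_*=\infty$.

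Choose a modal motion $\bar x$ with exponent $a$. Adjust its phase so that $|h_j\bar x|\ge ce^{at}$ for all $j$ on an interval of fixed length ending at $t$. Put $\eta=\eta_0e^{at}\theta^k$. Then $\bar x+\eta\xi$ solves (1) with drift $\eta u_j/h_j(\bar x+\eta\xi)$, which has size $O(\eta_0)$. Also $\|\eta C_*\xi\|\le\sigma$ provided

$$\theta\le\theta_0\,e^{-(a-g(\rho_*))t/(k+1)}, \tag{14}$$

where $\theta_0$ is a small constant. This output difference can be cancelled by the noise, while the two states at time $t$ differ by at least $ce^{at}\theta^{k+1}$.

Taking $C_*=C$ and equality in (14) gives $\gamma_i\ge g(\rho)$. For $C_*=C_i$, let $t$ be the midpoint of two successive broadcast times, and let $\theta$ be the smaller of half their spacing and the bound in (14). No broadcast made before $t$ is then affected by the perturbation. Hence $\gamma_i\ge\min\{g(\rho_i),a-(k+1)\beta\}$.

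If $\rho=\infty$, or if there are no zeros, the proof is complete. Assume from now on that neither is the case.

*The third term.* Only the case $\sigma>0$ needs proof. Let $\xi$ be a pure hidden motion with exponent $\zeta$ and input $u$. Let $\bar x$ be a modal motion with exponent $a$, with its phase and $\ell<1$ chosen so that $\operatorname{dist}(0,\mathcal Z)>2\ell$. Put $\mu=g(\rho+1)$ and $\theta(s)=\ell e^{-as/(\rho+k+1)}$. The three functions

$$e^{\mu s},\qquad \theta(s)^{-\rho},\qquad e^{as}\theta(s)^{k+1} \tag{15}$$

are constant multiples of one another.

Now let $\psi$ be smooth, supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, and orthogonal to all polynomials of degree less than $\rho$. For each positive $t_0\in\mathcal Z$, subtract from $u$ the input $\psi((s-t_0)/\theta(t_0))\,u(s)$.

While this input acts, its state response is $O(\theta e^{\zeta s})$. Its output response is $O(\theta^\rho e^{\zeta s})$, because (H2) gives $Ce^{As}B=O(s^{\rho-1})$ for small $s$. Once it has ended, its state response is also $O(\theta^\rho e^{\zeta s})$, by the vanishing moments of $\psi$. Steer this remainder to zero smoothly during $[t_0+\ell,t_0+2\ell]$.

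The result is a trajectory $\hat\xi$ whose input $\hat u$ vanishes within $\theta(t_0)/2$ of each such $t_0$, and which satisfies

$$\hat\xi-\xi=O(\theta e^{\zeta s}),\qquad C\hat\xi=O(\theta^\rho e^{\zeta s}),\qquad \hat\xi^{(l)},\ \hat u^{(l)}=O(\theta^{-l}e^{\zeta s}).$$

Put $\eta=\eta_0\min\{1,e^{(\mu-\zeta)t}\}$, so that $\eta e^{\zeta s}\le\eta_0e^{\mu s}$ on $[0,t]$. By (15), $\|\eta C\hat\xi\|\le\sigma$ there.

On the support of $\hat u$, (R1) and (15) show that $f_j=h_j(\bar x+\eta\hat\xi)$ satisfies $|f_j|\ge ce^{as}\theta$ and $f_j^{(l)}=O(\theta^{-l}|f_j|)$. Therefore the $l$th derivative of the drift $\eta\hat u_j/f_j$ is $O(\eta_0\theta^{k-l})$ for $l\le k$. So $\bar x+\eta\hat\xi$ is admissible, and noise makes it indistinguishable from $\bar x$. For large $t$ their distance is at least $ce^{\min\{\zeta,\mu\}t}$.

*The fourth term.* Suppose $\kappa>-\infty$. Let $x^\circ$ and $\xi$ be pure motions, with exponents $\alpha$ and $\nu$, which attain the maximum in (4), and let $u=F\xi$. Take $\bar x$ from Lemma 5. Then $u_j=0$ on $\mathcal Z_j$.

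For each $t_0\in\mathcal Z$, truncate at $t_0$ the free motion whose value there is $\xi(t_0)$. Let $\chi$ be the sum of these truncations, and let $w$ be its input. Then $\chi=\xi$ on $\mathcal Z$, and $w=0$ within distance $\ell$ of $\mathcal Z$. Both $\chi$ and $w$ are $O(e^{\nu s})$ together with their derivatives.

Put $\eta=\eta_0\min\{1,e^{(\alpha-\nu)t}\}$ and define

$$x=\bar x+\eta\chi,\qquad \tilde x=\bar x+\eta(\chi-\xi).$$

These trajectories have identical outputs, and $\|x(t)-\tilde x(t)\|\ge ce^{\kappa t}$. They solve (1) with the drifts

$$\delta_j=\frac{\bar\delta_jh_j\bar x+\eta w_j}{h_j\bar x+\eta h_j\chi},\qquad \tilde\delta_j=\frac{\bar\delta_j+\eta\,(w_j-u_j)/h_j\bar x}{1+\eta\,h_j(\chi-\xi)/h_j\bar x}.$$

The numerator of $\delta_j$ vanishes within $\ell$ of $\mathcal Z$, and $\delta_j$ is taken to be zero there. Elsewhere on $[0,t]$, (R1) shows that $\delta_j-\bar\delta_j$ has size $O(\eta_0)$.

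As for $\tilde\delta_j$, both $w_j-u_j$ and $h_j(\chi-\xi)$ vanish on $\mathcal Z_j$. Near a point $t_0\in\mathcal Z_j$, write each of these functions, and also $h_j\bar x$, in the form

$$f(s)=(s-t_0)\int_0^1\dot f\big(t_0+\tau(s-t_0)\big)\,d\tau .$$

By (R1), their quotients by $h_j\bar x$ are smooth, with derivatives up to order $k$ which are $O(e^{(\nu-\alpha)s})$. So $\tilde\delta_j-\bar\delta_j$ also has size $O(\eta_0)$ on $[0,t]$. Both solutions are admissible, and $\gamma_i\ge\kappa$. ∎

The construction for the first two terms uses only the independence of the $b_j$ and the fact that $h_jv\ne0$ for one dominant eigenvector $v$. It therefore applies to any $A$ with $B=I$ and suitable $h_j$. Consequently, if every entry of $A$ may drift, $\beta=0$ and $\operatorname{rank}C_i<n$, then no estimator gives agent $i$ a rate below $a$. This proves the objection of [1] for unstructured drift.

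**Proof of Theorem 2:** Suppose $\zeta>-\infty$, and let $\xi$ be a pure hidden motion with exponent $\zeta$. Choose two modal motions $\bar x^1,\bar x^2$ with exponent $a$, with phases such that their zero sets $\mathcal Z^1,\mathcal Z^2$ are disjoint. These sets are empty or have a common period. So for small $\ell$, distinct points of their union are more than $4\ell$ apart.

Let $\xi^2$ be the sum of the truncations of $\xi$ at the points of $\mathcal Z^1$, and let $\xi^1=\xi-\xi^2$. For $l=1,2$, the input of $\xi^l$ vanishes within $\ell$ of $\mathcal Z^l$. With $\eta=\eta_0\min\{1,e^{(a-\zeta)t}\}$, it follows from (R1) that $\bar x^l+\eta\xi^l$ is admissible.

Let $\mathcal E(x)$ be agent $i$'s error at time $t$ along $x$, for zero noise and a fixed graph. Since the estimate is affine in the outputs and $C\xi=0$,

$$\sum_{l=1}^2\big(\mathcal E(\bar x^l+\eta\xi^l)-\mathcal E(\bar x^l)\big)=-\eta\,\xi(t).$$

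Hence $4E_i(t)\ge\eta\|\xi(t)\|\ge ce^{\min\{a,\zeta\}t}$. ∎

## 6 Examples

The first example is an unstable oscillator with drifting stiffness and one sensor:

$$\ddot p-2a\dot p+(1+\delta(t))p=0,\qquad y=\dot p-p,\qquad 0<a<1 .$$

Here $\rho=1$, the only zero is $1$, and $\kappa=-\infty$. By Theorem 2, the worst-case error of every linear estimator has growth rate at least $a$. However,

$$\dot y+(1-2a)y=-(2-2a+\delta)\,p .$$

If $|\delta|\le\epsilon<1-a^2$, the left side reveals the sign of $p$. By Sturm's comparison theorem, every nonzero solution changes sign at bounded intervals. After a sign change at $t_0$,

$$p(t)=\int_{t_0}^te^{t-s}y(s)\,ds,\qquad \dot p=p+y .$$

So without noise the state is recovered exactly, for every measurable drift within this bound. With bounded noise, Theorem 1 gives $\gamma_1=a/(k+2)$. For $k=0$, the optimal error thus grows at half the exponential rate of the state.

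For the second example, let $(A,b_1)$ be in controllable companion form with characteristic polynomial $(s+1)((s-a)^2+1)$, where $0<a<1$, and let $h_1=[1\ 0\ 0]$. Let agent 1 have $C_1=[1+\omega^2\ \ {-2}\ \ 1]$ with $\omega>0$, so that its zeros are $1\pm\mathrm i\omega$. If this agent is alone, Theorem 1 and Proposition 1 give the following values of $\gamma_1$.

| | $\omega$ an integer | $\omega$ not an integer |
|---|---|---|
| $\sigma=0$ | $a$ | $-1$ |
| $\sigma>0$ | $a$ | $a/(k+2)$ |

Now add a second agent with $C_2=[1\ 0\ 0]$, and let $\beta=0$. The joint system has no zeros, $\rho_1=1$ and $\rho_2=3$. Without noise, both agents can attain any rate for every $\omega$, provided the drift is small enough. With noise, $\gamma_1=0$ and $\gamma_2=2a/(k+3)$.

## 7 Concluding Remarks

For the systems considered here, the robustness of open-loop estimation is governed by local and joint invertibility, by the zeros, and by resonance between zeros and eigenvalues. The minimum phase condition is necessary for linear estimators of an unstable plant, but not for estimators in general.

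Several limitations remain. For $r>1$, equality in (5) has been proved only under (H1) and (H2). The admissible drift size comes from a compactness argument and has not been quantified, although the first example shows that it can be large. The recursive observer of §3 needs noise-free outputs, and with noise the optimal rate has been attained only by an estimator which keeps all of its data. Process noise, drift in the $C_i$, and parameters with linearly dependent $b_j$ have not been treated.

## References

[1] L. Wang, J. Liu, and A. S. Morse. A hybrid observer for estimating the state of a distributed linear system. arXiv:2208.02936, 2022.

[2] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: Exploiting the age-of-information. arXiv:2001.07006, 2020.

[3] S. Koo, J. G. Lee, and H. Shim. On stability of a distributed observer over switching networks: The case of commutative coupling. arXiv:2609.26065, 2026.

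[4] Y. Chen, T. Liu, and J. Huang. Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975, 2026.

[5] S. P. Bhattacharyya. The structure of robust observers. *IEEE Transactions on Automatic Control*, 21:581–588, 1976.

[6] C. Afri, V. Andrieu, L. Bako, and P. Dufour. State and parameter estimation: A nonlinear Luenberger observer approach. arXiv:1511.07687, 2015.

[7] O. Kjellqvist and A. Rantzer. Minimax adaptive estimation for finite sets of linear systems. arXiv:2103.02479, 2021.

[8] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50:353–368, 1983.

[9] F. J. Bejarano and L. Fridman. High order sliding mode observer for linear systems with unbounded unknown inputs. *International Journal of Control*, 83:1920–1929, 2010.

[10] G. Yang, A. Barboni, H. Rezaee, and T. Parisini. State estimation using a network of distributed observers with unknown inputs. *Automatica*, 146:110631, 2022.

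[11] A. S. Morse. Structural invariants of linear multivariable systems. *SIAM Journal on Control*, 11:446–465, 1973.

[12] S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60:2863–2878, 2015.

[13] M. Milanese and A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. *Automatica*, 27:997–1009, 1991.

[14] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control*, 76:924–941, 2003.

[15] B. F. Logan. Information in the zero crossings of bandpass signals. *Bell System Technical Journal*, 56:487–510, 1977.
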